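\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Average capacity of entanglement: an elementary derivation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity of entanglement measures the width of the entanglement spectrum of a bipartite state. Its exact averages over the Hilbert-Schmidt and Bures-Hall ensembles were found by Wei, who combined correlation kernel calculations with earlier formulas for the mean and variance of von Neumann entropy. We give one elementary proof of both capacity formulas, for all subsystem dimensions $1\leq m\leq n$, and of their limits as $m\to\infty$ with $n-m$ fixed. Each ensemble is rewritten as an average over independent gamma variables, and the required moments follow from a single scaling identity and its first two derivatives. No orthogonal polynomials, correlation kernels, or Meijer G-functions are used. The mean and variance of the entropy are not assumed, and are recovered along the way.
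\end{abstract}

\noindent{\it Keywords}: entanglement capacity, random states, Hilbert-Schmidt ensemble, Bures-Hall ensemble, gamma distribution, Schur's Pfaffian identity

\section{Introduction}
Random states provide a reference against which the entanglement of a quantum system can be judged, and a good deal is known about them exactly. For von Neumann entropy, the mean and variance are available over both the Hilbert-Schmidt ensemble~\cite{Page93,Foong94,Ruiz95,VPO16,Wei17,BD19} and the Bures-Hall ensemble~\cite{SK19,Wei20b,Wei20c}. The capacity of entanglement~\cite{Yao10} is a complementary indicator that responds to the spread of the spectrum. After results for small dimensions~\cite{Boer19} and for an annealed variant~\cite{Okuyama21}, its average over the two ensembles was determined by Wei~\cite{Wei23}. That proof has two parts. The quadratic term of the capacity is imported from the variance formulas of~\cite{Wei17,Wei20c}, each of which rests on a long calculation with two-point correlation functions. The linear term is integrated against the one-point density, using Laguerre polynomials in one case and the Meijer G-function kernels of the Cauchy two-matrix model~\cite{FK16} in the other. The resulting polygamma sums are then reduced with a list of summation identities.

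Several related calculations have since been simplified. Huang and Wei~\cite{HW25} obtain the Hilbert-Schmidt entropy cumulants without nested sums. Recurrences for spectral moments, in the exponent~\cite{WHW26} or, through Toda-type equations, in the dimension~\cite{HWWF26}, give new proofs of the mean entropy formulas. Two works are closest in spirit to ours. Sohail and Wei~\cite{SW26} compute the mean entropy of the Bogoliubov-Kubo-Mori ensemble by shifting one column of its normalizing determinant. Von Gersdorff~\cite{vG26} uses characters of the symmetric group to write joint power moments of the Hilbert-Schmidt ensemble as explicit sums, and notes that extracting the variance from them remains lengthy. For the Bures-Hall ensemble, we know of no earlier derivation of the entropy variance or the average capacity that avoids correlation kernels.

In this work we prove the results of~\cite{Wei23} directly from the joint eigenvalue densities, treating both ensembles and both terms of the capacity together. The eigenvalues are given separate exponents, so that inserting an eigenvalue becomes a shift and inserting its logarithm becomes a derivative. The main observation is that the sums of derivatives arising in this way are controlled by a classical identity from the enumeration of Young tableaux, once that identity is differentiated in its step size. The quadratic term, previously the hardest part, collapses to two explicit summands. The linear term becomes a single harmonic sum. Apart from standard facts on gamma variables and Vandermonde determinants, the only result we quote is Schur's Pfaffian identity.

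Section~\ref{sec:result} fixes the notation and states the capacity formulas in propositions~\ref{p1} and~\ref{p2}, with their limits in corollary~\ref{c}. They are proved in section~\ref{sec:proof}, and section~\ref{sec:con} contains closing comments. Three elementary summation identities are proved in appendix~\ref{sec:app}.

\section{Problem formulation and main results}\label{sec:result}
Let a bipartite system in a random pure state have subsystem dimensions $1\leq m\leq n$, and let $\lambda_1,\dots,\lambda_m\geq0$ be the unordered eigenvalues of the reduced density matrix of the smaller subsystem. The Hilbert-Schmidt and Bures-Hall ensembles are the densities~\cite{Page93,SK19}
\begin{align}
f_{\rm HS}(\bm\lambda)&\propto\delta\Big(1-\sum_{i=1}^m\lambda_i\Big)\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_{i=1}^m\lambda_i^{\alpha}, & \alpha&=n-m, \label{eq:HS}\\
f_{\rm BH}(\bm\lambda)&\propto\delta\Big(1-\sum_{i=1}^m\lambda_i\Big)\prod_{i<j}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i+\lambda_j}\prod_{i=1}^m\lambda_i^{\beta}, & \beta&=n-m-\frac12. \label{eq:BH}
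\end{align}
If the index $i$ is drawn with probability $\lambda_i$, the mean and the variance of $-\ln\lambda_i$ are the von Neumann entropy and the capacity of entanglement,
\begin{equation}\label{eq:C}
S=-\sum_{i=1}^m\lambda_i\ln\lambda_i,\qquad C=\sum_{i=1}^m\lambda_i\ln^2\lambda_i-S^2.
\end{equation}
We write $\psi_0=\Gamma'/\Gamma$, $\psi_1=\psi_0'$, and $x!=\Gamma(x+1)$. The results are expressed through the sum
\begin{equation}\label{eq:Psi}
\Psi_{a,b}=\frac{2(m+a)!}{(m+b)!}\sum_{k=1}^{m+a}\frac{(m+b-k)!}{(m+a-k)!}\frac{1}{k^2},
\end{equation}
where $m+a$ is always a non-negative integer and an empty sum is zero. The following three statements are due to Wei~\cite{Wei23}. Our contribution is their proof.

\begin{prop}\label{p1}
For integers $1\leq m\leq n$, the Hilbert-Schmidt ensemble~\eqref{eq:HS} has average capacity
\begin{equation}\label{eq:CHS}
\E_{\rm HS}[C]=\Psi_{0,\alpha}+a_0\psi_1(m+\alpha+1)+a_1\big(\psi_0(m+\alpha+1)-\psi_0(\alpha+1)\big)+a_2,
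\end{equation}
with
\begin{gather*}
a_0=\frac{(m-1)(m+\alpha-1)}{m(m+\alpha)+1},\qquad a_1=\frac{\alpha(2m+\alpha-1)}{m(m+\alpha)},\\
a_2=-\frac{m(7m^2+6\alpha m-4m-2\alpha+5)}{4(m+\alpha)(m^2+\alpha m+1)}-1.
\end{gather*}
\end{prop}

\begin{prop}\label{p2}
For integers $1\leq m\leq n$, the Bures-Hall ensemble~\eqref{eq:BH} has average capacity
\begin{equation}\label{eq:CBH}
\E_{\rm BH}[C]=\Psi_{0,\beta}+\Psi_{2\beta,\beta}+b_0\psi_1(m+\beta+1)+b_1\big(\psi_0(m+\beta+1)-\psi_0(\beta+1)\big)+b_2,
\end{equation}
with
\begin{gather*}
b_0=\frac{2(m-1)(m+\beta)(m+2\beta)}{(2m+2\beta+1)(m^2+2\beta m+m+2)}+1,\\
b_1=\frac{2\beta^2}{m(m+2\beta+1)},\qquad b_2=-\frac{\pi^2}{2}-1.
\end{gather*}
\end{prop}

\begin{coro}\label{c}
As $m\to\infty$ with $n-m$ fixed,
\begin{equation}\label{eq:lim}
\E_{\rm HS}[C]\longrightarrow\frac{\pi^2}{3}-\frac{11}{4},\qquad \E_{\rm BH}[C]\longrightarrow\frac{\pi^2}{6}-1.
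\end{equation}
\end{coro}

\section{Derivation of the capacity formulas}\label{sec:proof}
Section~\ref{sec:gamma} passes to independent gamma variables, and section~\ref{sec:rel} derives a capacity formula common to the two ensembles. Propositions~\ref{p1} and~\ref{p2} are read off from it in sections~\ref{sec:HS} and~\ref{sec:BH}, and corollary~\ref{c} follows in section~\ref{sec:lim}. The ensembles are distinguished only by the parameters in table~\ref{t:1}.

\begin{table}[ht]
\centering
\caption{Parameters of the two ensembles}\label{t:1}
\medskip
\begin{tabular}{lcccc}
\hline\hline
ensemble & $\theta$ & $N$ & $c$ & $d$\\
\hline
Hilbert-Schmidt & $0$ & $m+\alpha=n$ & $m(m-1)/2$ & $mn$\\
Bures-Hall & $1$ & $m+\beta=n-1/2$ & $0$ & $m(2n-m)/2$\\
\hline\hline
\end{tabular}
\end{table}

\subsection{Averages over gamma variables}\label{sec:gamma}
For a vector $z$ let $|z|=z_1+\dots+z_m$, and let $e_j$ be the $j$-th unit vector. Define
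\begin{equation}
D(x)=\prod_{i<j}\frac{x_j-x_i}{(x_j+x_i)^{\theta}},\qquad \nu_j=N-m+j>0,\quad j=1,\dots,m.
\end{equation}
The function $D$ is antisymmetric and homogeneous of degree $c$, and $d=|\nu|+c$.

As is customary~\cite{Page93,SK19}, we remove the trace constraint by working with the density
\begin{equation}\label{eq:g}
g(x)\propto D(x)\det\big[x_i^{\nu_j-1}\big]\,{\rm e}^{-r},\qquad r=|x|,\quad x\in(0,\infty)^m.
\end{equation}
The determinant equals $\prod_i x_i^{N-m}\prod_{i<j}(x_j-x_i)$. The substitution $x=r\bm\lambda$, with Jacobian $r^{m-1}$, therefore factorizes~\eqref{eq:g} into $r^{d-1}{\rm e}^{-r}$ times~\eqref{eq:HS} or~\eqref{eq:BH}. Thus $\bm\lambda=x/r$ has the required law and is independent of $r$, which is a gamma variable of shape $d$. From now on $\E$ is the average over~\eqref{eq:g}.

For $z\in(0,\infty)^m$ and a polynomial $\varphi$ in the $x_j$ and $\ln x_j$, put
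\begin{equation}\label{eq:br}
\av{\varphi}_z=\int_{(0,\infty)^m}\varphi(x)D(x)\prod_{j=1}^m\frac{x_j^{z_j-1}{\rm e}^{-x_j}}{\Gamma(z_j)}\dd x_j.
\end{equation}
This is the mean of $\varphi D$ over independent gamma variables of shapes $z_1,\dots,z_m$. Since $|D(x)|\leq r^c$, the integral converges absolutely and the differentiations under it below are legitimate.

\begin{lemma}\label{l1}
We have $\av{1}_z=D(z)$. For symmetric $\varphi$, we have $\E[\varphi]=\av{\varphi}_\nu/D(\nu)$.
\end{lemma}

\begin{proof}
For $\theta=0$, the determinant $D(x)=\det[x_i^{j-1}]$ has independent rows. Its mean is $\det[z_i(z_i+1)\cdots(z_i+j-2)]$, which column operations reduce to $D(z)$.

For $\theta=1$ and even $m$, Schur's identity~\cite{Schur11} states that
\[
\prod_{i<j}\frac{x_j-x_i}{x_j+x_i}=\operatorname{Pf}\left[\frac{x_j-x_i}{x_j+x_i}\right]_{i,j=1}^m.
\]
For odd $m$ we apply it with an extra variable $x_0\to0$. In either case, $D(x)$ is a signed sum of products of ratios $(x_j-x_i)/(x_j+x_i)$ over disjoint pairs of indices. The ratios in a product are independent. Each has mean $(z_j-z_i)/(z_j+z_i)$, because $x_j/(x_i+x_j)$ is a beta variable of mean $z_j/(z_i+z_j)$. Averaging therefore replaces $x$ by $z$.

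Finally, expand the determinant in~\eqref{eq:g}. As $\varphi D$ is antisymmetric, all $m!$ terms contribute equally to $\E[\varphi]$. Hence $\E[\varphi]$ is a constant multiple of $\av{\varphi}_\nu$, and $\varphi=1$ fixes the constant.
\end{proof}

Lemma~\ref{l1} is the familiar evaluation of the normalization constants, cf.~\cite{FK16,SK19}, with the exponents left free. With $\partial_j=\partial/\partial z_j$, the free exponents give three rules:
\begin{align}
\av{x_j\varphi}_z&=z_j\av{\varphi}_{z+e_j}, \label{eq:R1}\\
\av{\varphi\ln x_j}_z&=\big(\partial_j+\psi_0(z_j)\big)\av{\varphi}_z, \label{eq:R2}\\
\av{r\varphi}_z&=(|z|+c)\av{\varphi}_z+\Big\langle\sum_j x_j\frac{\partial\varphi}{\partial x_j}\Big\rangle_z. \label{eq:R3}
\end{align}
The first two are immediate from~\eqref{eq:br}. For the third, substitute $x\to tx$ in~\eqref{eq:br} and differentiate at $t=1$.

\begin{lemma}\label{l2}
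For $z\in(0,\infty)^m$ and $h>0$,
\begin{align}
\sum_j z_j\,D(z+he_j)&=(|z|+ch)D(z), \label{eq:D0}\\
\sum_j z_j\,\partial_jD(z+he_j)&=cD(z), \label{eq:D1}\\
\sum_j z_j\,\partial_j^2D(z+he_j)&=0. \label{eq:D2}
\end{align}
\end{lemma}

\begin{proof}
Evaluating $\av{r}_z$ by~\eqref{eq:R1} and by~\eqref{eq:R3}, with lemma~\ref{l1}, gives~\eqref{eq:D0} for $h=1$. For general $h$, replace $z$ by $z/h$ and multiply by $h^{c+1}$. The other two identities are the first and second derivatives of~\eqref{eq:D0} in $h$.
\end{proof}

The rational identity~\eqref{eq:D0} is classical. At $h=-1$ it is the recursion behind the product formulas that count standard Young tableaux ($\theta=0$, see~\cite[section 5.1.4]{Knuth}) and shifted tableaux ($\theta=1$, see~\cite{Thrall52}).

\subsection{Capacity relation for both ensembles}\label{sec:rel}
We write
\begin{equation}\label{eq:H}
H_k=H_k(N)=\sum_{l=0}^{k-1}\frac{1}{N-l}=\psi_0(N+1)-\psi_0(N+1-k).
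\end{equation}

\begin{lemma}\label{l3}
For either row of table~\ref{t:1},
\begin{equation}\label{eq:master}
\E[C]=\frac{2}{d}\sum_{k=1}^{m}v_kH_k+\left(1-\frac{N(d+c)+w}{d(d+1)}\right)\psi_1(N+1)-\frac{c(c-1)}{d(d+1)},
\end{equation}
where
\begin{equation}\label{eq:vw}
v_k=\frac{(m-k)(n-k)}{k}\left(\frac{2n-m-k}{2n-k}\right)^{\theta},\quad
w=\frac{mn(m+1)}{2}\left(\frac{(2n-m)(2n-m+1)}{4n^2}\right)^{\theta}.
\end{equation}
\end{lemma}

\begin{proof}
We center the logarithms by setting
\[
T_k=\sum_{j}x_j\big(\ln x_j-\psi_0(N+1)\big)^k,\qquad p(t)=\psi_0(t+1)-\psi_0(N+1),
\]
so that $p(N)=0$ and $p(N-k)=-H_k$. The capacity is a variance, so it is unchanged when the same number is added to every $\ln\lambda_j$. Hence $r^2C=rT_2-T_1^2$. Using the independence of $r$ and $C$ on the left and~\eqref{eq:R3} on the right, we get
\begin{equation}\label{eq:CT}
d(d+1)\E[C]=(d+1)\E[T_2]+2\E[T_1]-\E[T_1^2].
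\end{equation}
All three averages will come from the following consequence of~\eqref{eq:R1} and~\eqref{eq:R2}:
\begin{equation}\label{eq:ins}
\av{T_k\varphi}_z=\sum_j z_j\big(\partial_j+p(z_j)\big)^k\av{\varphi}_{z+e_j}.
\end{equation}
For the moment, define $v_m=0$ and
\begin{equation}\label{eq:vwdef}
v_{m-j}=-\frac{\nu_j\,\partial_jD(\nu+e_j)}{D(\nu)}\quad(1\leq j<m),\qquad w=\frac{N\,D(\nu+2e_m)}{D(\nu)}.
\end{equation}
The last step shows that these agree with~\eqref{eq:vw}.

\medskip\noindent\emph{The averages of $T_1$ and $T_1^2$.} By~\eqref{eq:ins}, inserting $T_1$ acts on functions of $z$ as $\A+\B$, where
\[
\A F(z)=\sum_j z_j\,\partial_jF(z+e_j),\qquad \B F(z)=\sum_j z_j\,p(z_j)F(z+e_j).
\]
Identity~\eqref{eq:D1} with $h=1$ says that $\A D=cD$. Therefore
\begin{equation}\label{eq:T1op}
\av{T_1}_z=(c+\B)D(z),\qquad \av{T_1^2}_z=(c+\B)^2D(z)+(\A\B-\B\A)D(z).
\end{equation}
In the commutator, terms acting on different variables cancel. For a single variable $t$, put $u(t)=(t+1)p(t)$. Then $(t+1)p(t+1)=u(t)+1$, and the commutator sends $F$ to
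\[
t\big[(u(t)+1)F(t+2)\big]'-t\,u(t)F'(t+2)=tF'(t+2)+t\,u'(t)F(t+2).
\]
Summing over the variables and using~\eqref{eq:D1} with $h=2$ gives
\begin{equation}\label{eq:comm}
(\A\B-\B\A)D(z)=cD(z)+\sum_j u'(z_j)\,z_jD(z+2e_j).
\end{equation}

Now set $z=\nu$. Every antisymmetric $F$ satisfies $\B F(\nu)=0$, since $\nu+e_j$ has two equal coordinates for $j<m$ and $p(\nu_m)=0$. This applies to $F=D$, and also to $F=\B D$ because $\B$ commutes with permutations of the variables. Likewise, only $j=m$ and (if $m>1$) $j=m-1$ survive in~\eqref{eq:comm}. Their weights $\nu_jD(\nu+2e_j)/D(\nu)$ add up to $d+c$ by~\eqref{eq:D0}, so they are $w$ and $d+c-w$, respectively. The two expressions $u(t)=(t+1)p(t)=(t+1)p(t+1)-1$ give
\[
u'(N)=(N+1)\psi_1(N+1),\qquad u'(N-1)=N\psi_1(N+1).
\]
Thus~\eqref{eq:T1op} yields
\begin{equation}\label{eq:T1}
\E[T_1]=c,\qquad \E[T_1^2]=c^2+c+\big(N(d+c)+w\big)\psi_1(N+1).
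\end{equation}

\medskip\noindent\emph{The average of $T_2$.} By~\eqref{eq:ins},
\[
\av{T_2}_z=\sum_j z_j\Big(\partial_j^2+2p(z_j)\partial_j+p(z_j)^2+p'(z_j)\Big)D(z+e_j).
\]
The second derivatives cancel by~\eqref{eq:D2}. At $z=\nu$, the terms in which $D$ is not differentiated vanish unless $j=m$, and $N D(\nu+e_m)=d\,D(\nu)$ by~\eqref{eq:D0}. Hence
\begin{equation}\label{eq:T2}
\E[T_2]=2\sum_{k=1}^{m}v_kH_k+d\,\psi_1(N+1).
\end{equation}
Inserting~\eqref{eq:T1} and~\eqref{eq:T2} into~\eqref{eq:CT} gives~\eqref{eq:master}.

\medskip\noindent\emph{The coefficients.} By the definition of $D$,
\[
\frac{D(\nu+he_j)}{D(\nu)}=\prod_{i\neq j}\frac{j-i+h}{j-i}\,\Bigg(\prod_{i\neq j}\frac{\nu_i+\nu_j}{\nu_i+\nu_j+h}\Bigg)^{\theta}.
\]
For $j=m-k<m$, the first product contains the factor $1-h$ at $i=j+1$. The derivative at $h=1$ is thus minus the product of the remaining factors, which telescopes. The products also telescope for $j=m$ and $h=2$. The results are
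\[
v_k=\nu_j\,\frac{j}{k}\left(\frac{2\nu_j+1}{2\nu_j}\cdot\frac{\nu_1+\nu_j}{\nu_m+\nu_j+1}\right)^{\theta},\qquad
w=N\,\frac{m(m+1)}{2}\left(\frac{(\nu_1+N)(\nu_1+N+1)}{2N(2N+1)}\right)^{\theta}.
\]
With $\nu_j=N-k$ and $N=n-\theta/2$, these are the values in~\eqref{eq:vw}.
\end{proof}

\begin{remark}
The entropy formulas that serve as inputs in~\cite{Wei23} follow from~\eqref{eq:T1}. Indeed, $T_1=r(\ln r-\psi_0(N+1)-S)$ with $r$ independent of $S$, and averaging over $r$ gives
\begin{align*}
\E[S]&=\psi_0(d+1)-\psi_0(N+1)-\frac{c}{d},\\
\mathbb{V}[S]&=-\psi_1(d+1)+\frac{N(d+c)+w}{d(d+1)}\psi_1(N+1)-\frac{c(c+d)}{d^2(d+1)}.
\end{align*}
These are the formulas of~\cite{Page93,VPO16,Wei17} for $\theta=0$ and of~\cite{SK19,Wei20b,Wei20c} for $\theta=1$. We do not need them below.
\end{remark}

Formula~\eqref{eq:master} is already explicit. For example, at $m=n=2$ it gives $\E_{\rm HS}[C]=\pi^2/30$ and $\E_{\rm BH}[C]=\pi^2/16-1/3$. To obtain the two propositions, we only have to split $v_k$ into partial fractions and rewrite the sums in the notation~\eqref{eq:Psi}.

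\subsection{Capacity over the Hilbert-Schmidt ensemble}\label{sec:HS}
Here $N(d+c)+w=d(m+n)$, so the coefficient of $\psi_1(N+1)$ in~\eqref{eq:master} is $1-(m+n)/(mn+1)=a_0$. Since $v_k=d/k-(m+n-k)$, identity~\eqref{eq:A1} and identity~\eqref{eq:A2} with $s=2(m+n)$ give
\[
\frac2d\sum_{k=1}^m v_kH_k=\Psi_{0,\alpha}+a_1H_m-1-\frac{3m-1}{2n}.
\]
The rational terms of~\eqref{eq:master} then add up to
\[
-1-\frac{3m-1}{2n}-\frac{(m-1)(m^2-m-2)}{4n(mn+1)}=-1-\frac{m(m^2+6mn-2m-2n+5)}{4n(mn+1)}=a_2.
\]
As $H_m=\psi_0(m+\alpha+1)-\psi_0(\alpha+1)$, proposition~\ref{p1} is proved.

\subsection{Capacity over the Bures-Hall ensemble}\label{sec:BH}
Here $c=0$, $w=d(2d+2n+1)/(4n)$, and $2(d-N)=(m-1)(m+2\beta)$. The coefficient of $\psi_1(N+1)$ in~\eqref{eq:master} is therefore
\[
1-\frac{4nN+2d+2n+1}{4n(d+1)}=\frac{N(d-N)}{n(d+1)}=b_0-1.
\]
From $(m-k)(2n-m-k)=2d-k(2n-k)$ we get
\[
v_k=\frac dk-\frac{d}{2n-k}-(n-k).
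\]
Since $2n=2N+1$, the three terms are summed by~\eqref{eq:A1}, by~\eqref{eq:A3}, and by~\eqref{eq:A2} with $s=2n$, respectively:
\[
\frac2d\sum_{k=1}^m v_kH_k=\Psi_{0,\beta}+\Big(\Psi_{2\beta,\beta}+\psi_1(N+1)-\frac{\pi^2}{2}\Big)+\Big(\frac{\beta^2}{d}H_m-1\Big).
\]
As $\beta^2/d=b_1$ and $H_m=\psi_0(m+\beta+1)-\psi_0(\beta+1)$, proposition~\ref{p2} is proved.

\subsection{Limiting capacity}\label{sec:lim}
Let $m\to\infty$ with $n-m$ fixed. By~\eqref{eq:A1}, each $\Psi$ in the propositions equals $\Phi(M,N)=2\sum_{k=1}^M H_k/k$ with $M-N$ fixed. Put $K=\lfloor N\rfloor$. Then $\Phi(M,N)$ and $\Phi(K,N)$ differ by a bounded number of terms, each of size $O(N^{-1}\ln N)$. Again by~\eqref{eq:A1},
\[
\Phi(K,N)=2\sum_{k=1}^{K}\frac{1}{k^2}\prod_{l=0}^{k-1}\frac{K-l}{N-l}.
\]
The products lie in $[0,1]$ and tend to $1$ for each fixed $k$. By dominated convergence, each $\Psi$ tends to $\pi^2/3$.

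Furthermore, $a_0$ and $b_0$ stay bounded while $\psi_1(N+1)\to0$. The terms $a_1H_m$ and $b_1H_m$ are $O(m^{-1}\ln m)$, and $a_2\to-11/4$. The two limits are thus $\pi^2/3-11/4$ and $2\pi^2/3-\pi^2/2-1=\pi^2/6-1$, which proves corollary~\ref{c}.

\section{Conclusion and outlook}\label{sec:con}
The two average capacity formulas of~\cite{Wei23} are cases of the single relation~\eqref{eq:master}. Up to the evaluation of its coefficients, the proof of that relation uses three properties of $D$: it is antisymmetric, it is homogeneous, and it is reproduced by averaging over independent gamma variables. The insertion rule~\eqref{eq:ins} can be iterated, so higher moments of the entropy and the capacity are also given by shifts and derivatives of $D$. We have not examined whether these expressions collapse as quickly as the ones met here. The variance of the capacity and the higher Bures-Hall entropy cumulants would be natural tests.

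\appendix
\numberwithin{equation}{section}
\section{Summation identities}\label{sec:app}
Let $N>0$, and let $M\geq0$ be an integer such that $N\notin\{0,1,\dots,M-1\}$. With $H_k$ as in~\eqref{eq:H},
\begin{equation}\label{eq:A1}
\Phi(M,N):=2\sum_{k=1}^{M}\frac{H_k}{k}=2\sum_{k=1}^{M}\frac{1}{k^2}\prod_{l=0}^{k-1}\frac{M-l}{N-l},\quad\text{so that}\quad \Psi_{a,b}=\Phi(m+a,m+b).
\end{equation}
For the parameters in table~\ref{t:1} and any real $s$,
\begin{equation}\label{eq:A2}
\sum_{k=1}^{m}(s-2k)H_k=d-c+m(s-2N-1)-(N-m)(s-N-m-1)H_m.
\end{equation}
For $N=m+\beta=n-1/2$,
\begin{equation}\label{eq:A3}
2\sum_{k=1}^{m}\frac{H_k}{2N+1-k}=\frac{\pi^2}{2}-\psi_1(N+1)-\Psi_{2\beta,\beta}.
\end{equation}

\begin{proof}[Proof of~\eqref{eq:A1}]
Denote the product by $t_k(M)$, with $t_0=1$, and let $\sigma_q(M)=\sum_{k=1}^M t_k(M)/k^q$. For $M\geq1$, summing $(N-M+1)t_k=(M-k+1)t_{k-1}-(M-k)t_k$ over $k$ gives $\sigma_0(M)=M/(N-M+1)$. Also, $t_k(M)-t_k(M-1)=k\,t_k(M)/M$, whence
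\[
\sigma_q(M)-\sigma_q(M-1)=\sigma_{q-1}(M)/M.
\]
Taking $q=1$ gives $\sigma_1(M)=H_M$. Taking $q=2$ then gives $\sigma_2(M)=\sum_{k=1}^M H_k/k$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:A2}]
Exchange the order of summation. For $y=N-l$ with $0\leq l<m$, the coefficient of $1/y$ is
\[
\sum_{k=l+1}^m(s-2k)=\big(y-(N-m)\big)(y+s-N-m-1).
\]
Now expand, and use $\sum y=|\nu|=d-c$ and $\sum 1/y=H_m$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:A3}]
The reflection $l\mapsto2N-l$ reverses the sign of $1/(N-l)$. Hence $H_{2N+1}=0$ and $H_{2N+1-k}=H_k$. The left side of~\eqref{eq:A3} is therefore
\[
\Phi(2N,N)-\Phi(2N-m,N)=\Phi(2N,N)-\Psi_{2\beta,\beta}.
\]
For $N\geq3/2$ we have $H_k(N)-H_k(N-1)=-k/(N(N-k))$, so
\[
\Phi(2N-1,N)-\Phi(2N-1,N-1)=-\frac2N\sum_{k=1}^{2N-1}\frac{1}{N-k}=0.
\]
Since $H_{2N}(N)=1/N$ and $H_{2N-1}(N-1)=0$, it follows that $\Phi(2N,N)=\Phi(2N-2,N-1)+N^{-2}$. Starting from $\Phi(1,1/2)=4$, we obtain
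\[
\Phi(2N,N)=\sum_{l=0}^{n-1}\frac{1}{(l+1/2)^2}=\frac{\pi^2}{2}-\psi_1(N+1).\qedhere
\]
\end{proof}

\end{document}
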